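\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of the Li--Shamma Bounds for Zero-Sum Asymmetric Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum asymmetric repeated game, one player knows a fixed state, the other knows only its distribution, and both observe actions but not payoffs. For finite state and action sets, Li and Shamma gave linear programs (LPs) for the finite-horizon security strategies, and bounded the losses of the resulting receding-horizon strategies in the $\lambda$-discounted game. This paper derives the LPs and the bounds from the minimax theorem for matrix games alone. After a shift of the payoffs, each bound follows from one telescoping sum. The informed player's bound improves by a factor $\lambda$. The uninformed player's bound depends on his initial regret. With a look-ahead of $N+1$ stages, we prove it for the exact initial regret, which the original proof uses, and for the regret computed from the $(N+1)$-stage LP. For the $N$-stage regret used by the original algorithm, a two-channel example violates the bound for every $\lambda>1/2$; in that case we prove the bound with one factor $1-\lambda$ removed.
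\end{abstract}

\section{Introduction}
Opponents often differ in what they know. A wireless network and a jammer, for instance, can watch each other's moves while only one of them knows the parameters that determine the payoffs \cite{aziz}. The better informed side must then weigh the use of its knowledge against its disclosure.

This paper concerns the basic model of that situation, due to Aumann and Maschler \cite{am}. A state is drawn once from a finite set and shown to the maximizer only. The players then repeat a finite matrix game that depends on the state. Actions are public and payoffs are hidden. Our aim is a short, self-contained proof of the results of Li and Shamma \cite{ls} on computing strategies in this model.\footnote{Statement numbers, and our comments on the initial regret, refer to the arXiv text of \cite{ls}. We have not compared it with the later journal version.}

We begin with finite stage games. LP formulations go back to Ponssard and Sorin \cite{ps} and to the sequence form \cite{kms}. Those of \cite[Theorems 3 and 4]{ls} have size linear in the number of actions of the uninformed player. Their derivation imports the recursive formula for the value and the fact that security strategies can ignore that player's past actions \cite{am,sorin}. Here one bilinear function is written in two ways, and the minimax theorem gives both LPs and both imported facts.

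We then turn to the discounted game, with stage weights $\lambda(1-\lambda)^{t-1}$. Let $V$ be its value and $V_N$ the value of its first $N$ stages. At every stage, each player solves an $(N+1)$-stage LP and plays its first move. The informed player's LP depends on a belief, and the uninformed player's on a vector called the regret. The main result of \cite[Theorems 10 and 22]{ls} is that each player's worst case loss is at most
\begin{equation}\label{eq:LS}
\frac{2(1-\lambda)}{\lambda}\,\|V-V_N\|_{\sup}.
\end{equation}

For the informed player, the proof in \cite{ls}, which follows \cite{ls15}, combines the infinite-horizon Bellman equation, a contraction operator and a fixed point equation for the security level. We instead shift the payoffs so that $V_n$ increases with $n$. One telescoping sum then shows that he is guaranteed $V_{N+1}$. This gives (\ref{eq:LS}) without the division by $\lambda$.

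For the uninformed player, \cite{ls} uses De Meyer's dual game \cite{dm,sorin}, its Bellman equation, a second contraction and a second fixed point equation, and returns to the original game by conjugacy of values and of security levels. The same route through dual games is taken for two-sided information in \cite{lls}. We follow the optimal value of his LP along an arbitrary sequence of opposing actions, and telescope again. Of the duality theory we need one finite-horizon identity, which is another instance of the minimax theorem.

The initial regret requires care. The proof of \cite[Theorem 22]{ls} uses the exact initial regret, whereas \cite[Algorithm 20]{ls} computes one from the $N$-stage game. For the latter, (\ref{eq:LS}) is false in general, and we prove the bound $\frac{2}{\lambda}\|V-V_N\|_{\sup}$. We prove (\ref{eq:LS}) itself for the exact regret and for the computable $(N+1)$-stage regret. With the $(N+1)$-stage regret, (\ref{eq:LS}) bounds even the sum of the two players' losses.

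The devices we use have a history. Bounds in terms of the span of successive value iterates are due to MacQueen and Porteus \cite{mq,po}. Monotone value iteration was applied to rolling horizons by Hern\'andez-Lerma and Lasserre \cite{hl}; see \cite{cm} for Markov games. For one-sided information, Hor\'ak et al.\ \cite{hbkk} obtain guarantees for online strategies from one-step inequalities on value functions. Our contribution is the short derivation of (\ref{eq:LS}) from such ideas, with the improvement and correction just described. Section II treats finite stage games and Section III discounted games. Section IV gives the example, and Section V lists open questions.

\section{Finite Stage Games}
\noindent\textbf{Notation.} The distributions on a finite set $K$ form the simplex $\Delta(K)$. Vector inequalities are coordinatewise, and $\one$ is the all-ones vector. For a bounded $f:\Delta(K)\to\mathbb{R}$, put $\|f\|=\sup|f|$ and $\spn f=\sup f-\inf f$, so that $\spn f\le2\|f\|$. The value of a matrix game is denoted by $\val$.

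The only result we quote is the minimax theorem \cite{vn}: a function of two variables that range over nonempty polytopes, affine in each variable, satisfies $\max\min=\min\max$. This is the theorem for matrix games applied to the vertices.

\subsection{Setup}
The data are nonempty finite sets $K$, $A$, $B$, a prior $p\in\Delta(K)$, and an $|A|\times|B|$ matrix $M^k$ for each $k\in K$. The state $k$ is drawn from $p$ and told to player 1. At stage $t$, players 1 and 2 simultaneously choose $a_t\in A$ and $b_t\in B$, and both choices are announced. A behavior strategy $\tau$ of player 2 may depend on all past actions. A behavior strategy $\sigma$ of player 1 may also depend on $k$. Given weights $c_t>0$, player 1 maximizes and player 2 minimizes
\[
\gamma_n(p,\sigma,\tau)=\mathbf{E}\sum_{t=1}^n c_tM^k_{a_t,b_t}.
\]
A security strategy is one whose worst case payoff is best possible. We write $M_a$ for the $|K|\times|B|$ matrix with entries $M^k_{a,b}$.

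\subsection{Strategies that ignore player 2's actions}
Let $h$ denote a word over $A$, with length $|h|$ and extensions $ha$. Define two polytopes.
\begin{itemize}
\item $X_n(p)$ consists of the families $(x_h)_{|h|\le n}$ in $\mathbb{R}^K_+$ with $x_\emptyset=p$ and $\sum_a x_{ha}=x_h$ for $|h|<n$.
\item $Y_n$ consists of the families $(y_h)_{|h|<n}$ in $\Delta(B)$.
\end{itemize}
Their elements are strategies. After his own actions $h$, player 1 plays $a$ in state $k$ with probability $x^k_{ha}/x^k_h$ (arbitrarily if $x_h^k=0$), and player 2 plays $y_h$. For $h=a_1\cdots a_n$, put
\[
u_h(y)=\sum_{t=1}^n c_tM_{a_t}y_{a_1\cdots a_{t-1}}\in\mathbb{R}^K .
\]
Each $x_h$ is the sum of $x$ over the words of length $n$ that extend $h$. Hence we can define
\begin{align}
G(x,y)&=\sum_{|h|<n}c_{|h|+1}\sum_a x_{ha}^TM_ay_h\label{eq:G1}\\
&=\sum_{|h|=n}x_h^Tu_h(y).\label{eq:G2}
\end{align}
Finally, let $g_h(x)$ be the least entry of the row $\sum_a x_{ha}^TM_a$.

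\begin{proposition}\label{prop:br}
For $x\in X_n(p)$ and $y\in Y_n$,
\begin{align}
\min_\tau\gamma_n(p,x,\tau)&=\min_{y'\in Y_n}G(x,y')\nonumber\\
&=\sum_{|h|<n}c_{|h|+1}\,g_h(x),\label{eq:br1}\\
\max_\sigma\gamma_n(p,\sigma,y)&=\max_{x'\in X_n(p)}G(x',y)\nonumber\\
&=\sum_kp^k\max_{|h|=n}u^k_h(y).\label{eq:br2}
\end{align}
\end{proposition}
\begin{proof}
By (\ref{eq:G1}), the payoff equals $G(x,y)$ whenever
\[
\mathbf{P}[k,\ a_1\cdots a_t=ha,\ b_t=b]=x^k_{ha}\,y_h^b\quad(t\le n).
\]
This holds when the players use $x$ and $y$. If player 2 uses $y$ against any $\sigma$, it holds with $x^k_h$ defined as $\mathbf{P}[k,h]$. If player 1 uses $x$ against any $\tau$, the probability of $(k,ha,b_1,\dots,b_t)$ is $x^k_{ha}$ times the product of the probabilities that $\tau$ gives to $b_1,\dots,b_t$. That product involves neither $k$ nor $a$, so summing it over $b_1,\dots,b_{t-1}$ defines a suitable $y_h\in\Delta(B)$. This proves the first equality in each of (\ref{eq:br1}) and (\ref{eq:br2}).

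For the second ones, minimize (\ref{eq:G1}) over each $y_h$ separately, and maximize (\ref{eq:G2}) over the numbers $(x^k_h)_{|h|=n}$, which are arbitrary nonnegative numbers with sum $p^k$.
\end{proof}

\subsection{The linear programs}
\begin{theorem}\label{thm:LP}
The $n$-stage game has a value $V_n(p)$, and
\begin{align}
V_n(p)=\max_{x\in X_n(p),\,r}\ &\sum_{|h|<n}c_{|h|+1}r_h\label{eq:P}\\
\text{s.t. }&\sum_ax_{ha}^TM_a\ge r_h\one^T,\quad |h|<n,\nonumber\\
V_n(p)=\min_{y\in Y_n,\,\ell\in\mathbb{R}^K}\ &p^T\ell\label{eq:D}\\
\text{s.t. }&u_h(y)\le\ell,\quad |h|=n.\nonumber
\end{align}
Every optimal $x$ and every optimal $y$ is a security strategy.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:br}, the two optima are $\max_x\min_yG$ and $\min_y\max_xG$, and optimal solutions guarantee them against all behavior strategies. They are equal by the minimax theorem.
\end{proof}

Each program has $O(|K|+|B|)$ variables and constraints per word of length at most $n$. Taking $c_t=1$ and writing $x^k_h=p^kq(h;k)$, with $q$ the realization plan of \cite{ls}, gives Theorems 3 and 4 of that paper.

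\section{Discounted Games}
\subsection{Setup}
Fix $\lambda\in(0,1)$ and an integer $N\ge0$. Put $\beta=1-\lambda$ and $C=\max|M^k_{a,b}|$, and from now on take $c_t=\lambda\beta^{t-1}$. The infinite-horizon payoff $\gamma_\infty$ is within $\beta^nC$ of $\gamma_n$ for all strategies. So the discounted game has a value $V=V_\infty$, which is the uniform limit of $V_n$. The security levels
\[
J^\sigma(p)=\inf_\tau\gamma_\infty(p,\sigma,\tau),\quad
J^\tau(p)=\sup_\sigma\gamma_\infty(p,\sigma,\tau)
\]
satisfy $J^\sigma\le V\le J^\tau$. The players' \emph{losses} are $V-J^\sigma$ and $J^\tau-V$.

For finite $n$, program (\ref{eq:P}) extends $V_n$ to a positively homogeneous function on $\mathbb{R}^K_+$. Once its first level $(x_a)_{a\in A}$ is fixed, the program splits into one program for each $a$. Thus
\begin{equation}\label{eq:rec}
V_{n+1}(p)=\max_{x\in X_1(p)}\Big\{\lambda g_\emptyset(x)+\beta\sum_aV_n(x_a)\Big\},
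\end{equation}
and the first level of any optimal solution attains the maximum. Since $\sum_a\one^Tx_a=1$ for $p\in\Delta(K)$, we get $\|V_{j+1}-V_{n+1}\|\le\beta\|V_j-V_n\|$. Letting $j\to\infty$ and using $V_0=0$ gives
\begin{equation}\label{eq:con}
\|V-V_{n+1}\|\le\beta\|V-V_n\|\le\beta^{n+1}\|V\|.
\end{equation}

Call the game \emph{normalized} if $\min_k\val M^k=0$. Any game can be normalized by adding one constant to all payoffs. This adds a constant to each $V_n$, and the same constant to $V$ and to every security level. It leaves the optimal $x$ and $y$ in the LPs unchanged. In particular, it changes neither the losses nor the spans
\[
d=\spn(V_{N+1}-V_N),\qquad D=\spn(V-V_N).
\]

\begin{lemma}\label{lem:mon}
In a normalized game, $V_0\le V_1\le\dots\le V$, and
\[
d=\|V_{N+1}-V_N\|,\qquad D=\|V-V_N\|.
\]
In every game, $d\le D\le2\|V-V_N\|$.
\end{lemma}
\begin{proof}
In a normalized game, player 1 can follow an $n$-stage security strategy with an optimal mixed action of $M^k$, which earns at least $0$ in expectation. So $V_n\le V_{n+1}$. If the prior is concentrated on a state with $\val M^k=0$, all these values vanish. Hence $V_{N+1}-V_N\le V-V_N$ are nonnegative functions with minimum $0$. Their spans therefore equal their norms, and $d\le D$. The last claim follows because $d$ and $D$ are unchanged by normalization.
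\end{proof}

\subsection{The informed player}
The strategy $\sigma_N$ is that of \cite[Algorithm 11]{ls}. In both algorithms below, ties between optimal solutions may be broken by any rule that depends on player 1's past actions.

\begin{algorithm}\label{alg:1}
Start with $p_1=p$. At stage $t$:
\begin{enumerate}
\item Solve (\ref{eq:P}) with $n=N+1$ and prior $p_t$.
\item In state $k$, play $a$ with probability $x^k_a/p^k_t$.
\item Set $p_{t+1}=x_{a_t}/\one^Tx_{a_t}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:inf}
For every $p\in\Delta(K)$,
\[
V(p)-J^{\sigma_N}(p)\le\beta D\le2\beta\|V-V_N\|.
\]
In a normalized game, $J^{\sigma_N}(p)\ge V_{N+1}(p)$.
\end{theorem}
\begin{proof}
We may assume that the game is normalized. Let $x^k_h=\mathbf{P}[k,h]$ under $\sigma_N$. If $x_h\ne0$, the belief after $h$ is $x_h/\one^Tx_h$, and $(x_{ha})_a$ is $\one^Tx_h$ times the first level of the solution chosen there. By (\ref{eq:rec}), homogeneity and $V_N\le V_{N+1}$,
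\begin{align*}
V_{N+1}(x_h)&=\lambda g_h(x)+\beta\sum_aV_N(x_{ha})\\
&\le\lambda g_h(x)+\beta\sum_aV_{N+1}(x_{ha}).
\end{align*}
This also holds if $x_h=0$. Multiply by $\beta^{|h|}$ and sum over $|h|<n$ to get
\[
V_{N+1}(p)\le\sum_{|h|<n}\lambda\beta^{|h|}g_h(x)+\beta^nC.
\]
By (\ref{eq:br1}), the sum is at most $\gamma_n(p,\sigma_N,\tau)$ for every $\tau$. Letting $n\to\infty$ gives $J^{\sigma_N}(p)\ge V_{N+1}(p)$. By (\ref{eq:con}) and Lemma \ref{lem:mon}, the loss is at most $\beta\|V-V_N\|=\beta D$.
\end{proof}

Together with (\ref{eq:con}), this implies both inequalities of \cite[Theorem 10]{ls}.

\subsection{The uninformed player}
\subsubsection{The strategy}
For $w\in\mathbb{R}^K$, consider the program
\begin{align}
W_n(w)=\min_{y\in Y_n,\,L\in\mathbb{R}}\ &L\label{eq:W}\\
\text{s.t. }&w+u_h(y)\le L\one,\quad |h|=n.\nonumber
\end{align}
It is the LP of \cite[Theorem 19]{ls} with an auxiliary vector eliminated. Its value is given by De Meyer's identity \cite{dm}.

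\begin{lemma}\label{lem:W}
$W_n(w)=\max_{q\in\Delta(K)}\{q^Tw+V_n(q)\}$.
\end{lemma}
\begin{proof}
The pairs $(q,x)$ with $q\in\Delta(K)$ and $x\in X_n(q)$ form a polytope, on which $(x^k_h)_{|h|=n}$ runs through $\Delta(K\times A^n)$. So (\ref{eq:G2}) gives $W_n(w)=\min_y\max_{q,x}\{q^Tw+G(x,y)\}$. Exchange $\min$ and $\max$, and recall that $\max_x\min_yG=V_n(q)$.
\end{proof}

For $0\le m\le\infty$, say that $\ell\in\mathbb{R}^K$ \emph{supports $V_m$ at $p$} if $q^T\ell\ge V_m(q)$ for all $q\in\Delta(K)$, with equality at $q=p$. For finite $m$, any optimal $\ell$ in (\ref{eq:D}) with $n=m$ does so, because the constraints do not involve $p$. For $m=\infty$, let $\ell^k$ be the most that player 1 can get in state $k$ against a security strategy of player 2 for $p$. Then $q^T\ell$ is the security level of that strategy under the prior $q$, so $\ell$ supports $V$ at $p$. This $-\ell$ is the exact initial regret of \cite[Theorem 14]{ls}.

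\begin{algorithm}\label{alg:2}
Start with $w_1=-\ell$, where $\ell$ supports $V_m$ at $p$. At stage $t$:
\begin{enumerate}
\item Solve (\ref{eq:W}) with $n=N+1$ and $w=w_t$.
\item Play the mixed action $\eta_t=y_\emptyset$.
\item Observe $a_t$ and set $w_{t+1}=(w_t+\lambda M_{a_t}\eta_t)/\beta$.
\end{enumerate}
\end{algorithm}

Call this strategy $\tau_{N,m}$. Algorithm 20 of \cite{ls} is the case $m=N$, and the proof of its Theorem 22 treats $m=\infty$. Adding a constant to the payoffs shifts $\ell$ and each $w_t$ by multiples of $\one$, which does not affect the optimal $y$. So here too we are free to normalize.

\subsubsection{The performance bound}
\begin{theorem}\label{thm:main}
Let $p\in\Delta(K)$. If $N+1\le m\le\infty$, then
\begin{equation}\label{eq:m1}
J^{\tau_{N,m}}(p)-V(p)\le\frac{\beta d}{\lambda}\le\frac{2\beta}{\lambda}\|V-V_N\|.
\end{equation}
For $m=N+1$, the same bound holds for the sum of the losses:
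\begin{equation}\label{eq:m2}
J^{\tau_{N,N+1}}(p)-J^{\sigma_N}(p)\le\frac{\beta d}{\lambda}.
\end{equation}
For $m=N$,
\begin{equation}\label{eq:m3}
J^{\tau_{N,N}}(p)-V(p)\le\frac{d}{\lambda}\le\frac{2}{\lambda}\|V-V_N\|.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mon}, it suffices to prove the bounds in terms of $d$, and we may assume that the game is normalized. Then $V_{N+1}\le V_N+d$, so $W_{N+1}\le W_N+d$ by Lemma \ref{lem:W}.

Fix any sequence $a_1,a_2,\dots$ of actions of player 1, and put $L_t=W_{N+1}(w_t)$. Let $y$ be the solution chosen at stage $t$, and define its tail $y'\in Y_N$ by $y'_h=y_{a_th}$. For every $h\in A^N$,
\[
\beta\big(w_{t+1}+u_h(y')\big)=w_t+u_{a_th}(y)\le L_t\one .
\]
Hence $\beta W_N(w_{t+1})\le L_t$, and so
\[
\beta L_{t+1}\le L_t+\beta d .
\]
Multiplying by $\beta^{t-1}$ and summing over $t\le n$ gives $\beta^nL_{n+1}\le L_1+\beta d/\lambda$. The constraints of (\ref{eq:W}) give $w_{n+1}\le(L_{n+1}+C)\one$. Unrolling the update of $w_t$, we find
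\begin{align*}
\sum_{t=1}^n\lambda\beta^{t-1}M_{a_t}\eta_t&=\ell+\beta^nw_{n+1}\\
&\le\ell+\big(L_1+\beta d/\lambda+\beta^nC\big)\one .
\end{align*}
The left side is $u_{a_1\cdots a_n}(\tau_{N,m})$, and the right side does not depend on the sequence. Apply (\ref{eq:br2}), use $p^T\ell=V_m(p)$, and let $n\to\infty$:
\[
J^{\tau_{N,m}}(p)\le V_m(p)+L_1+\beta d/\lambda .
\]
By Lemma \ref{lem:W} and the choice of $\ell$,
\[
L_1=\max_q\{V_{N+1}(q)-q^T\ell\}\le\sup(V_{N+1}-V_m).
\]
So $L_1\le0$ if $m\ge N+1$, and $L_1\le d$ if $m=N$. Since $V_m\le V$, this proves (\ref{eq:m1}) and (\ref{eq:m3}). Since $V_{N+1}\le J^{\sigma_N}$ by Theorem \ref{thm:inf}, it also proves (\ref{eq:m2}).
\end{proof}

Inequality (\ref{eq:m1}) is (\ref{eq:LS}). By (\ref{eq:con}), all the bounds decay at least like $\beta^N$. Moreover, after normalization $d\le\beta^N\|V_1\|\le\lambda\beta^N(\max M-\min M)$. Thus for $m=N+1$ the two losses sum to at most $\beta^{N+1}(\max M-\min M)$.

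\section{Case Study: Jamming One of Two Channels}
This section shows that the case $m=N$ really needs a weaker bound. A network has a single action, which is to transmit on a channel $k\in\{1,2\}$ unknown to an attacker. The attacker jams one channel per stage. The payoff is $-1$ on a hit and $3$ on a miss, so
\[
M^1=(-1\ \ 3),\qquad M^2=(3\ \ {-1}).
\]
A mixed action $\eta$ with bias $z=\eta^1-\eta^2\in[-1,1]$ gives the payoffs $1-2z$ and $1+2z$ in the two states. Nothing is ever learned, so $V(p)=1-2|p^1-p^2|$ and $V_n=(1-\beta^n)V$. In particular,
\[
\|V-V_N\|=\beta^N,\qquad d=2\lambda\beta^N .
\]

Let $\theta=p^1-p^2\in(0,1)$ and $m\in\{N,N+1\}$. The only vector that supports $V_m$ at $p$ is $\ell=(1-\beta^m)(-1,3)^T$. Put $s_t=(w^1_t-w^2_t)/4$, and let $z_t$ be the bias of $\eta_t$. Then
\[
s_1=1-\beta^m,\qquad s_{t+1}=(s_t-\lambda z_t)/\beta .
\]
Up to an additive constant, the LP at stage $t$ minimizes
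\[
2\,\Big|s_t-\sum_{j=1}^{N+1}\lambda\beta^{j-1}\zeta_j\Big|
\]
over the planned biases $\zeta_j\in[-1,1]$, and $z_t=\zeta_1$. If $|s_t|\le1-\beta^{N+1}$, every optimal solution makes this expression zero. Then $s_{t+1}=\sum_{j=2}^{N+1}\lambda\beta^{j-2}\zeta_j$, so $|s_{t+1}|\le1-\beta^N$. By induction $s_t$ stays bounded, and therefore $\sum_t\lambda\beta^{t-1}z_t=s_1$. However ties are broken, the payoff is $1-2\theta s_1$, and
\[
J^{\tau_{N,m}}(p)-V(p)=2\theta\beta^m .
\]

For $m=N$, this exceeds the bound $2\beta^{N+1}/\lambda$ of (\ref{eq:LS}) as soon as $\theta>\beta/\lambda$. Such a prior exists for every $\lambda>1/2$. For instance, $\lambda=0.7$ and $p=(0.8,0.2)$ give a loss of $1.2\beta^N$ against a bound of $\frac67\beta^N$. Letting $\theta\to1$ also shows that the constants in the bounds $d/\lambda$ for $m=N$ and $\beta d/\lambda$ for $m=N+1$ cannot be reduced.

\section{Future Work}
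We have not determined whether (\ref{eq:LS}) holds for the $N$-stage initial regret when $\lambda\le1/2$. It would also be useful to know whether the same normalization and telescoping shorten the analysis of games in which both players hold private information \cite{lls}.

\end{document}
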